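\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\f{\mathbf{f}}
\def\n{\mathbf{n}}
\def\F{\mathcal{F}}
\def\N{\mathcal{N}}
\def\Y{\mathcal{Y}}
\def\Reg{\mathcal{R}}
\def\Ex{\mathcal{E}}
\def\e{\mathrm{e}}
\def\dd{\,\mathrm{d}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Principal Curves from Residuals:\\ The Price of Not Seeing the Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential principal curve algorithm may be shown each data point, or only the squared distance from that point to its current curve. The locally greedy algorithm of Guedj and Li mixes both kinds of feedback, and its $T^{3/4}$ regret bound uses full information in almost every round. We prove lower bounds for all algorithms and all such mixtures. In dimension $d\geq4$, for any fixed number $p\geq2$ of segments, the minimax regret from residuals alone is $T^{d/(d+2)+o(1)}$. We also find the exact exponent for every budget of up to $T^{3/(d+5)}$ fully observed rounds. The matching algorithm treats residuals as tomographic measurements. The exponent $3/4$ is attainable from residuals alone if and only if $d\leq6$. In the plane the exponent lies between $4/7$ and $3/5$.
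\end{abstract}

\section{Introduction}

A principal curve summarizes a cloud of points by a one-dimensional object which, unlike a principal axis, may bend. Its quality at a point is measured by the residual, that is, the squared distance from the point to the curve. For a straight line, the mean residual depends on the data only through two moments. A single corner changes this. The residual then has a crease along the bisector of the corner, and its mean is sensitive to the fine distribution of the data near that bisector. This paper measures what the crease costs a sequential learner who mostly sees residuals.

\subsection{Earlier works on principal curves and partial feedback}

Principal curves are due to \citet{HS}. The length-constrained formulation is that of \citet{KKLZ}, and \citet{BF} studied the choice of its parameters. \citet{GL} introduced the adversarial sequential problem over a class $\F_p$ of polygonal lines with at most $p$ segments and vertices on a lattice. With full information they give regret bounds of order $\sqrt T$; see \citet{CGKR} for the analogue in clustering. Their Algorithm 3 has exploration rounds, in which the losses of all curves are observed, and exploitation rounds, in which only the loss of the chosen curve is. Their Theorem 3 states a regret of order $|\F_p|^{1/2}T^{3/4}$, with an exploration probability that tends to one.

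For the linear counterpart, bandit PCA, the loss of the chosen direction suffices for regret $\sqrt T$, up to logarithms, in every fixed dimension \citep{KN,BOS}. \citet{PCB} treat nonlinear losses given by a kernel, using finite-dimensional approximations. A learner with $m$ fully observed rounds can also ignore all other rounds, and label efficient prediction then gives regret $T/\sqrt m$ up to logarithms \citep{CLS05}. We know of no earlier lower bound for principal curves under residual feedback, and of no sharp upper bound.

\subsection{Motivation}

On a fixed lattice, a standard bandit algorithm has regret $\mathcal O(\sqrt{|\F_p|T\ln|\F_p|})$ \citep{ACFS}. Both this bound and Theorem 3 of \citet{GL} become vacuous as the lattice is refined. We therefore ask what can be achieved without a polynomial factor in $|\F_p|$, and how many fully observed rounds it takes.

Our main contribution is a lower bound. We build a distribution with a $(d-1)$-parameter family of almost exactly optimal curves, whose creases all pass through one point. A thin oscillation of the density along one crease makes one curve better than the others. We show that the whole law of the residual barely detects this oscillation, unless the curve played is a poor one. Our second contribution is an algorithm which matches the lower bound for $d\geq4$ over a range of budgets, and comes close to it for $d=2,3$.

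Several tools are borrowed. The change of measure follows \citet{ACFS}, and the conflict between good and informative actions is that of partial monitoring \citep{CLS06}. Smoothing by random shifts comes from \citet{FKM}, and least squares estimates with exploration by a design come from linear bandits \citep{BCK}. Our probes invert spherical means, as in \citet{FPR}. The statistical theory of tomography goes back to \citet{JS} and, for linear functionals, \citet{Kur}. The monotonicity along normal rays in Lemma \ref{lem:info} is familiar from the study of parallel sets \citep{Sta}.

Section \ref{sec:notation} describes the game and the algorithm, and Section \ref{sec:bounds} states the results. Section \ref{sec:impl} constructs the loss estimates. Section \ref{sec:proofs} contains the proofs.

\section{Notation}\label{sec:notation}

Fix $d\geq2$, $p\geq2$ and $L>0$. Let $\F$ be the set of polygonal lines in $\R^d$ with $p+1$ vertices and length at most $L$. Vertices may coincide, so $\F$ contains the lines with fewer segments and all single points. We write $B(c,r)$ for a closed Euclidean ball and $\Delta(\f,x)=\min_{v\in\f}\|x-v\|^2$.

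A sequence $x_1,\dots,x_T\in B(0,1)$ is fixed in advance. In round $t$ the learner chooses $\hat\f_t\in\F$ and $I_t\in\{0,1\}$, possibly at random. It then observes the exact value $Y_t=\Delta(\hat\f_t,x_t)$. If $I_t=1$ it also observes $x_t$. The learner has \emph{budget} $m$ if $\E\sum_tI_t\leq m$ on every sequence. The minimax regret is
\[
\Reg(T,m)=\inf_{\text{learners with budget }m}\ \sup_{x_1,\dots,x_T}\left\{\E\sum_{t=1}^T\Delta(\hat\f_t,x_t)-\inf_{\f\in\F}\sum_{t=1}^T\Delta(\f,x_t)\right\}.
\]
Asymptotic statements refer to $T\to\infty$ with the other parameters fixed. The proofs use an arbitrarily small exponent $\zeta>0$, and $M=T^\zeta$. The symbol $\lesssim$ hides constants independent of $T$. The symbol $\lessapprox$ also hides a factor $M^C$, where $C$ depends only on $d$.

A curve that misses $B(0,2)$ is never better than the origin. Among the other curves, choose a $1/T$-net $\N$ for the positions of the vertices. Then $\ln|\N|\lesssim\ln T$, and competing with $\N$ instead of $\F$ changes the regret by $\mathcal O(1)$. For a distribution $q$ on $\N$, write $\ip qv=\sum_\f q(\f)v(\f)$. Let $Z$ be a random vector with a smooth radial density that is positive exactly on the open unit ball. All our upper bounds use Algorithm \ref{alg}.

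\begin{algorithm}[ht]
\caption{Exponential weights with probes and shifts at all scales}\label{alg}
\textbf{Input}: an integer $J\geq1$, $\varepsilon=4^{-J}$, and $\eta>0$. Let $q_1$ be uniform on $\N$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item From $q_t$, compute a distribution $\tilde q_t$ on $\N$ and a probability density $r_t$ on $B(0,3)$.
\item With probability $\varepsilon$, \emph{probe}: play a single point $c_t\sim r_t$. Otherwise draw independently $\f'_t\sim\tilde q_t$, a copy $Z_t$ of $Z$, and $j_t\in\{0,\dots,J\}$ with $\mathbb P(j_t=j)\propto4^j$, and play the translate $\f'_t+2^{-j_t}Z_t$.
\item Independently, draw $I_t$ from the Bernoulli law with mean $m/T$.
\item Form estimates $\hat\ell_t(\f)$ and set $q_{t+1}(\f)\propto q_t(\f)\exp(-\eta\hat\ell_t(\f))$.
\end{enumerate}
\end{algorithm}

\section{Regret bounds for learning from residuals}\label{sec:bounds}

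For $d\geq4$ and $0\leq\beta<1$, define
\[
a(d,\beta)=\begin{cases}
\dfrac d{d+2}&\text{if }\beta\leq\dfrac1{d+2},\\[3mm]
1-\dfrac{3+(d-4)\beta}{2d+1}&\text{if }\dfrac1{d+2}\leq\beta\leq\dfrac3{d+5},\\[3mm]
\dfrac12+\dfrac{(d-1)(1-\beta)}{2d+4}&\text{if }\beta\geq\dfrac3{d+5}.
\end{cases}
\]
For $d\in\{2,3\}$, replace the first two values by $(d+2)/(d+5)$.

\begin{theo}\label{thm:lower}
For all $d\geq2$, $p\geq2$, $L>0$ and $0\leq\beta<1$,
\[
\Reg(T,T^\beta)\geq T^{a(d,\beta)-o(1)}.
\]
The bound already holds for independent and identically distributed data.
\end{theo}

The comparators in the proof lie in $B(0,1/2)$ and have length at most $L/2$. Rounding them to a lattice of spacing at most $1/T$ costs $\mathcal O(1)$ in total. Hence Theorem \ref{thm:lower} also holds for the class $\F_p$ of \citet{GL} on such a lattice. It rules out every guarantee of the form $\mathrm{polylog}(|\F_p|)\,T^a$ with $a<a(d,\beta)$. Since $a(d,\beta)>1/2$, the full information rate requires $T^{1-o(1)}$ fully observed rounds, even for two segments in the plane.

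\begin{theo}\label{thm:high}
Let $d\geq4$. Then $\Reg(T,0)\leq T^{d/(d+2)+o(1)}$, and for $1/(d+2)\leq\beta\leq2/3$,
\[
\Reg(T,T^\beta)\leq T^{1-\frac{3+(d-4)\beta}{2d+1}+o(1)}.
\]
\end{theo}

This improves on the label efficient exponent $1-\beta/2$ for every $\beta<2/3$. In low dimension we also learn from the residuals of good curves, and the exponent falls below $2/3$.

\begin{theo}\label{thm:low}
Let $d\in\{2,3\}$. Then $\Reg(T,0)\leq T^{(d+4)/(d+8)+o(1)}$.
\end{theo}

\begin{coro}
Let $p\geq2$ and $L>0$.
\begin{enumerate}
\item If $d\geq4$, then $\Reg(T,0)=T^{d/(d+2)+o(1)}$, and $\Reg(T,T^\beta)=T^{a(d,\beta)+o(1)}$ for all $\beta\leq3/(d+5)$.
\item Regret $T^{3/4+o(1)}$ is attainable with budget zero if and only if $d\leq6$. For $d=7$, it is attainable with budget $T^\beta$ if and only if $\beta\geq1/4$.
\end{enumerate}
\end{coro}
\begin{proof}
Combine the three theorems with the monotonicity of $\Reg$ in $m$. For the last claim, $a(7,1/4)=3/4$, and $a(7,\beta)>3/4$ when $\beta<1/4$.
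\end{proof}

Some gaps remain. With budget zero, we only locate the exponent in $[4/7,3/5]$ for $d=2$ and in $[5/8,7/11]$ for $d=3$. We do not match the lower bound for $\beta>3/(d+5)$. The upper bounds concern information rather than computation: Algorithm \ref{alg} stores $T^{\mathcal O(pd)}$ weights, and its curves lie in a fixed ball larger than the one containing the data.

\section{Implementation}\label{sec:impl}

We now specify steps 1 and 4. We omit the index $t$ and assume $\varepsilon\geq1/T$.

\medskip\noindent\textbf{Scales} The function $u_\f(x)=\|x\|^2-\Delta(\f,x)=\max_{v\in\f}(2\ip xv-\|v\|^2)$ is convex, and it is Lipschitz uniformly over $\f\in\N$. For $j\in\mathbb Z$, put
\[
u_{\f,j}(x)=\E u_\f(x+2^{-j}Z),\qquad e_{\f,j}=u_{\f,j-1}-u_{\f,j}\geq0.
\]
We estimate the smoothed loss $\ell_\f(x)=\E\Delta(\f+2^{-J}Z,x)$, which is at most $\Delta(\f,x)+\varepsilon$ by Jensen's inequality. Let $\chi$ be a smooth cutoff equal to one on $B(0,1)$ and supported in $B(0,2)$. On $B(0,1)$ we have $\ell_\f=\sum_{j=0}^JF_{\f,j}$, where
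\[
F_{\f,0}=\chi\cdot\big(\|\cdot\|^2+\varepsilon\E\|Z\|^2-u_{\f,0}\big),\qquad F_{\f,j}=\chi e_{\f,j}\quad(j\geq1).
\]

\noindent\textbf{Tomography} Fix a smooth probability density $\varphi$ supported in $[1,2]$. Define
\[
G_\Lambda[F](c,s)=\pi^{-d}\int\varphi(\tau)\Big(\frac\Lambda\tau\Big)^d\int F(y)\exp\Big(i\frac\Lambda\tau\big(s-\|y-c\|^2\big)\Big)\dd y\dd\tau
\]
and $g_{\f,j}=\operatorname{Re}G_{2^jM}[F_{\f,j}]$. We will see that
\[
\hat F_j(\f)=\one_{\{\text{probe}\}}\frac{g_{\f,j}(c,Y)}{\varepsilon\,r(c)}
\]
is an almost unbiased estimate of $F_{\f,j}(x)$. The scales are split at $K=2^k$, where $0\leq k\leq J$.

\medskip\noindent\textbf{Dimension at least four} Take $\tilde q=q$ and $r$ uniform. Probes estimate the coarse scales, and fully observed rounds estimate the fine ones:
\begin{equation}\label{eq:esthigh}
\hat\ell(\f)=\sum_{j\leq k}\hat F_j(\f)+\frac{T}{m}I\sum_{j>k}F_{\f,j}(x).
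\end{equation}
When $m=0$ we take $k=J$, and the second term is absent.

\medskip\noindent\textbf{Dimensions two and three} Take $m=0$ and $k=\lfloor J/2\rfloor$. Derivatives of order $s$ of $\sum_{j\leq k}F_{\f,j}$ are $\mathcal O(K^s)$. Consider its Taylor polynomials of a large fixed degree on a grid of spacing $1/(KM)$. Their coefficients, as functions of $\f$, span a space $\mathcal V\subset\R^\N$ of dimension $n\lessapprox K^d$. For every $x\in B(0,1)$, the vector $(\sum_{j\leq k}F_{\f,j}(x))_\f$ is within $\mathcal O(T^{-3})$ of $\mathcal V$ in the supremum norm.

By \citet{KW}, there is a distribution $q^\circ$ on $\N$ such that $v(\f)^2\leq n\ip{q^\circ}{v^2}$ for all $v\in\mathcal V$ and $\f\in\N$. Let $\tilde q=(1-\varepsilon)q+\varepsilon q^\circ$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$ in $L^2(\tilde q)$, and $\Pi(\f,\f')$ its kernel. Choose
\[
r(c)\propto1+\Big\|\sum_{j}\sup_s|g_{\cdot,j}(c,s)|\Big\|_{L^2(\tilde q)}.
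\]
With $\mathcal A$ the event that there is no probe and $j_t=J$, set
\begin{equation}\label{eq:estlow}
\hat\ell(\f)=\begin{cases}
\dfrac{\one_{\mathcal A}}{\mathbb P(\mathcal A)}\Pi(\f,\f')Y+\Big((\mathrm{Id}-\Pi)\sum_{j>k}\hat F_j\Big)(\f)&\text{if }\Pi(\f,\f)\leq1/\varepsilon,\\[3mm]
\sum_{j\leq J}\hat F_j(\f)&\text{otherwise.}
\end{cases}
\end{equation}

\section{Proofs}\label{sec:proofs}

Lemmas \ref{lem:valley}--\ref{lem:gain} lead to Theorem \ref{thm:lower}, and Lemmas \ref{lem:shift}--\ref{lem:tomo} to the upper bounds. Auxiliary notation is local to each subsection.

\subsection{The lower bound}

We work at a convenient scale, with a length bound $L'$ in place of $L$, and rescale at the end. Write $z=(\bar z,z_d)\in\R^{d-1}\times\R$ and $z^\circ=(1/8,0,\dots,0)$. For $w=(y,b)\in\R^{d-1}\times\R$, put $s_w(\bar z)=\ip{\bar z}y+b$, and write $y=(y_1,y')$. Terms involving $y'$ are absent when $d=2$.

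Let $\f^\star$ be the zigzag in the $(z_1,z_d)$-plane with vertices $(1+2(-1)^i,\,4i-4)$, $0\leq i\leq p$. Its $i$-th segment lies on the line $\Lambda_i$ of that plane given by $z_1+z_d=4i-5$ for odd $i$, and by $z_1-z_d=7-4i$ for even $i$.

Consider nearby chains of $p$ lines in $\R^d$ in which consecutive lines meet. They have a smooth parameter $\vartheta$, consisting of the meeting points and the directions of the two extreme lines, with $\vartheta=0$ at $\f^\star$. Let $D_i$ be the distance to the $i$-th line. If the first two lines leave their meeting point $v$ in unit directions $\tau_1,\tau_2$, then
\begin{equation}\label{eq:crease}
D_1^2-D_2^2=\ip{z-v}{\tau_2+\tau_1}\ip{z-v}{\tau_2-\tau_1}=A_\vartheta(z)\,\big(z_d-s_w(\bar z)\big).
\end{equation}
Here $A_\vartheta$ is affine, $A_0=2(1+z_1)$, and $w=w(\vartheta)$ locates the crease. Rigid motions of the chain show that $\vartheta\mapsto w$ is a submersion. We may therefore use coordinates $\vartheta=(w,\vartheta')$.

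Given a neighbourhood $V$ of $0$, call $\f\in\F$ \emph{regular} if, up to reversal, its segments span a chain with $\vartheta\in V$, and $\Delta(\f,\cdot)=\min(D_1^2,D_2^2)$ on $B(z^\circ,1/16)$.

\begin{lem}\label{lem:valley}
There are $R_0,L_0$, depending only on $d$ and $p$, with the following property. Let $n\geq2$ be an integer, let $L'\geq L_0$, and let $V$ be small enough. There is a probability measure $\mu$ on $B(0,R_0)$ which dominates a positive multiple of Lebesgue measure on a ball $U\subset B(z^\circ,1/16)$ centred at $z^\circ$. Its excess risk $\Ex(\f)=\int(\Delta(\f,\cdot)-\Delta(\f^\star,\cdot))\dd\mu$ satisfies:
\begin{enumerate}
\item[(a)] $\Ex(\f)\gtrsim b^2$ if $\f$ is regular with crease $w=(y,b)$;
\item[(b)] for every small $y$, some regular $\f_y\subset B(0,R_0)$ of length at most $L_0$ has crease $(y,0)$ and $\Ex(\f_y)\lesssim\|y\|^{2n}$;
\item[(c)] $\Ex(\f)\gtrsim1$ if $\f$ is not regular.
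\end{enumerate}
\end{lem}

\begin{proof}
We first hold the curve in place with anchors. We then add a thin layer of mass along the crease, which cancels the anchors' resistance to tilting it.

\emph{Step 1: anchors.} Let $\varpi$ be a finitely supported probability measure on $[-1/2,1/2]$ with mean $0$, variance $1/96$ and at least $p+1$ atoms, including $\pm1/2$. A mixture of $\delta_0$ with the uniform law on a grid will do. On each of $\Lambda_1$ and $\Lambda_2$, place an anchor of weight $\varpi(\{u\})$ at the projection of $(u,0,\dots,0)$, for each atom $u$. Place $p+1$ anchors of weight one inside every other segment of $\f^\star$. Each anchor lies on only one of the lines.

Let $E(\vartheta)$ be the weighted sum of the squared distances from the anchors to their own lines. Its quadratic part $E_2$ at $0$ is positive definite. Indeed, a variation that fixes each line at two points to first order also fixes the meeting points, because consecutive lines are orthogonal.

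We minimize $E_2$ for a given $w$. The form splits into variations inside the plane, which govern $(y_1,b)$, and variations normal to it, which govern $y'$. Inside the plane the lines move independently. Let $\alpha_i(u)$ be the first-order change of $D_i$ at $(u,0,\dots,0)$, for $i=1,2$. These are arbitrary affine functions, and they contribute $\int(\alpha_1^2+\alpha_2^2)\dd\varpi$. Since $\partial_{z_d}(D_1-D_2)=\sqrt2$ at these points, the constraint is $\alpha_2-\alpha_1=\sqrt2(b+y_1u)$. The minimum is $\int(b+y_1u)^2\dd\varpi$. The normal part is invariant under orthogonal maps of $y'$. Hence, for some $c_1>0$,
\begin{equation}\label{eq:stiff}
\min_{\vartheta'}E_2(w,\vartheta')=b^2+y_1^2/96+c_1\|y'\|^2.
\end{equation}

\emph{Step 2: the density of the layer.} Let $Q=[-1/4,1/4]\times[-\sqrt{6c_1},\sqrt{6c_1}]^{d-2}$. For a smooth function $\sigma$, put
\[
H(\vartheta)=\int_Q\int_0^{s_w(\bar z)}\big(s_w(\bar z)-z_d\big)A_\vartheta(z)\sigma(z)\dd z_d\dd\bar z.
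\]
Since $H=\mathcal O(\|w\|^2)$, its quadratic part involves only $w$. Thus $E-H$ is strongly convex in $\vartheta'$ near $0$. By the implicit function theorem, its local minimizer is a smooth function $\vartheta'(w)=\mathcal O(\|w\|)$. Call the minimum $\Gamma(w)$.

Start with $\sigma=1/(|Q|A_0)$. The quadratic part of $H$ is then half the average of $s_w^2$ over $Q$, namely $b^2/2+y_1^2/96+c_1\|y'\|^2$. By \eqref{eq:stiff}, $\Gamma(w)=b^2/2+\mathcal O(\|w\|^3)$.

For $k\geq1$, adding $z_d^k\sigma_k(\bar z)/A_0$ to $\sigma$ increases $H$ by
\[
P_k(w)+\mathcal O(\|w\|^{k+2}\|\vartheta\|),\qquad P_k(w)=\frac1{(k+1)(k+2)}\int_Qs_w^{k+2}\sigma_k.
\]
The old and new minimizers are both $\mathcal O(\|w\|)$, so $\Gamma$ changes by $-P_k(w)+\mathcal O(\|w\|^{k+3})$. The coefficients of $P_k$ are nonzero multiples of the moments of $\sigma_k$ of order at most $k+2$, and a polynomial $\sigma_k$ can have any such moments. Therefore $P_k$ can be any homogeneous polynomial of degree $k+2$. Choosing $\sigma_1,\dots,\sigma_{2n-2}$ in turn, we obtain
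\begin{equation}\label{eq:flat}
\Gamma(w)=b^2/2+\|w\|^{2n}+\mathcal O(\|w\|^{2n+1}).
\end{equation}
The final $\sigma$ is positive on $Q\times[-\kappa_0,\kappa_0]$ for some $\kappa_0\in(0,1/8)$. Take $V$ so small that the following hold for $\vartheta\in V$. First, $E-H\geq b^2/2$. Second, on this box, $|s_w|\leq\kappa_0$, $A_\vartheta\geq1$, and the nearest line is one of the first two. Third, near each anchor the nearest line is its own.

\emph{Step 3: the measure.} Spread each anchor uniformly over a ball of small radius $r_0$. By isotropy this adds a constant to $E$. Next add the density $\sigma$ on the layer $Q\times[-\kappa,\kappa]$, where $\kappa\leq\kappa_0$. From one ball on $\Lambda_2$, subtract a polynomial density with the same moments of order at most two as the upper half of the layer. Do the same on $\Lambda_1$ for the lower half. For fixed $r_0$ these corrections are $\mathcal O(\kappa)$, so the resulting measure is positive for small $\kappa$. Its normalization is $\mu$, and $U$ is a small ball inside the layer.

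Integrate the squared distance to the union of the lines against the unnormalized measure. The corrections cancel the integral of $D_2^2\sigma$ over the upper half of the layer, and that of $D_1^2\sigma$ over the lower half. By \eqref{eq:crease}, the result is a constant plus $E-H_\kappa$, where $H_\kappa$ is the integral defining $H$ restricted to $|z_d|\leq\kappa$. By positivity $H_\kappa\leq H$, with equality for small $w$.

A curve is contained in the union of its lines. For $\f^\star$ and curves with nearby vertices, the distances to the curve and to this union agree on the support of $\mu$. This proves (a). Taking $w=(y,0)$, $\vartheta'=\vartheta'(w)$ and end vertices close to those of $\f^\star$ gives (b), by \eqref{eq:flat}.

\emph{Step 4: irregular curves.} Suppose that $\f\in\F$ contains every anchor. Two of the anchors of $\Lambda_i$ lie on one segment of $\f$, which therefore lies on $\Lambda_i$. So $\f$ has exactly one segment on each line, and this segment contains all the anchors of the line.

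For $i<j$, the lines $\Lambda_i$ and $\Lambda_j$ are parallel or meet at height $z_d=2(i+j)-6$. This is above the anchors of $\Lambda_i$ and below those of $\Lambda_j$. An inner segment has one end on each side of its anchors, so its neighbours have one smaller and one larger index. The order of the segments is thus monotone. It follows that all curves with vertices close to those of $\f$ are regular.

The anchor risk $E^\circ(\f)$, that is, the weighted sum of $\Delta(\f,\cdot)$ over the anchors, is continuous in the vertices. It has compact sublevel sets because lengths are at most $L'$. Hence it has a positive lower bound on irregular curves. Step 3 changes the unnormalized risk by at most $(Cr_0+C(r_0)\kappa)(1+E^\circ(\f))$. Choosing $r_0$ and then $\kappa$ small proves (c).
\end{proof}

We now perturb $\mu$. Let $S$ be a small ball centred at $z^\circ$, of radius at most a quarter of that of $U$. Let $a(z)=a_0(\bar z)a_1(z_d)$ be a product of smooth cutoffs with values in $[0,1]$, supported in $S$ and equal to one near $z^\circ$. Let $\Psi$ be the derivative of order $2d$ of a smooth compactly supported function on $\R$, with $\Psi(0)=1$. For $K$ large, $\varrho$ small and $y\in\Y=[-\varrho,\varrho]^{d-1}$, set
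\[
h_y(z)=a(z)\,\Psi''\Big(K\,\frac{z_d-\ip{\bar z}y}{z_1}\Big).
\]
The factor $a_1$ equals one wherever the other factors are nonzero. Hence $\int h_y=0$ and $\int h_y^2\lesssim1/K$. Constants below do not depend on $K$, $\varrho$ or $\f$.

Fix $\f\in\F$ and let $D=\Delta(\f,\cdot)^{1/2}$. For a bounded $h$ supported in $U$, let $N[h]$ be the density of the image of $h\dd z$ under $D$. It exists because $\|\nabla D\|=1$ almost everywhere. Put $N_U=N[\one_U]$ and
\[
\|h\|_\f^2=\int\frac{N[h](r)^2}{N_U(r)}\dd r.
\]
This is the squared $L^2(U)$ norm of the conditional expectation of $h$ given $D$. So $\|\cdot\|_\f$ is a seminorm, and $\|h\|_\f\leq\|h\|_{L^2}$. It measures how much of $h$ is visible in the law of the residual.

\begin{lem}\label{lem:info}
If $V$ and $S$ are small enough, then for every $\f\in\F$,
\[
\int_\Y\|h_y\|_\f^2\dd y\lesssim K^{-d-3}+K^{-d}(\ln K)^2\,\Ex(\f).
\]
\end{lem}

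\begin{proof}
\emph{Step 1: rays from the origin.} Write $z=s(1,\theta)$, with $\theta=(\xi,v)\in\R^{d-2}\times\R$. Then $\dd z=s^{d-1}\dd s\dd\theta$, and $s\asymp1$ on $U$. Put $q(z)=\ip z{\nabla D(z)}$, so that $\partial_sD=q/s$. For a set $S'\subset S$ on which $|q|$ is bounded below, a change of variables along each ray gives
\[
N[h_y\one_{S'}](r)=\int W_r(\xi,v)\,\Psi''\big(K(v-y_1-\ip\xi{y'})\big)\dd\xi\dd v,
\]
where $W_r(\theta)$ is the sum of $a(z)s^d/|q(z)|$ over the points $z\in S'$ of the ray $\theta$ with $D(z)=r$.

Let $\widehat W_r(\xi,k)$ be the Fourier transform in $v$. The transform of the last display in $y_1$ equals $K^{-1}\widehat{\Psi''}(-k/K)\int\widehat W_r(\xi,k)\e^{ik\ip\xi{y'}}\dd\xi$. Plancherel's identity in $y_1$ and then in $y'$ yields
\begin{equation}\label{eq:radon}
\int_{\R^{d-1}}N[h_y\one_{S'}](r)^2\dd y=C_dK^{-d}\iint\omega(k/K)|\widehat W_r(\xi,k)|^2\dd\xi\dd k,
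\end{equation}
with $\omega(k)=|k|^{2-d}|\widehat{\Psi''}(k)|^2$. This function is bounded, decreases rapidly, and is $\mathcal O(k^4)$ at zero.

\emph{Step 2: arbitrary curves.} We prove the bound $K^{-d}(\ln K)^2$ for every $\f$. By Lemma \ref{lem:valley}(c), this settles the irregular case.

Assign each point of $\f$ to one vertex or open segment containing it. Almost every $z$ has a unique nearest point on $\f$, and this divides space into at most $2p+1$ cells. By the triangle inequality it suffices to treat $h_y$ restricted to one cell.

In that cell write $z=P+r\n$, where $P$ is the nearest point and $\|\n\|=1$. With $\nu=(P,\n)$, spherical or cylindrical coordinates give $\dd z=r^j\dd r\dd\nu$, where $j=d-1$ for a vertex and $j=d-2$ for a segment. Moreover,
\begin{equation}\label{eq:q}
q(z)=r+\ip P\n .
\end{equation}
Let $I\subset[0,\infty)$ be an interval of length $\operatorname{diam}S$ containing $D(S)$. Let $\Omega$ be the set of $\nu$ for which some $P+r\n$ lies in both $S$ and the cell, and let $R(\nu)$ be the supremum of these $r$. We may assume $|\Omega|>0$. All points with $(\nu,r)\in\Omega\times I$ lie in $U$. Thus $|\Omega|\int_Ir^j\dd r\leq|U|$, and so $|\Omega|\max_Ir^j\lesssim1$.

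Moving a point towards its nearest point on $\f$ keeps it in its cell. Therefore $N_U(r)\geq r^j|\{R>r\}|$ for almost every $r\in I$. Define $G(\nu)=|\{\nu'\in\Omega:R(\nu')\geq R(\nu)\}|$. Then
\[
N_U(r)\geq r^jG(\nu)\quad\text{for }r\in I,\ r<R(\nu),\qquad |\{G\leq u\}|\leq u\quad\text{for }u\geq0.
\]
Discard the points where $|q|\leq K^{-d}$ or $G\leq K^{-d}|\Omega|$. By \eqref{eq:q} their volume is $\mathcal O(K^{-d})$, so they contribute $\mathcal O(K^{-d})$ to the squared seminorm. Let $S'$ be the rest of the cell within $S$.

On the cell, $D^2$ is a quadratic polynomial in $s$ along each ray from the origin. So the sum defining $W_r$ has at most two terms. By \eqref{eq:radon} and the boundedness of $\omega$,
\begin{align*}
K^d\int_\Y\|h_y\one_{S'}\|_\f^2\dd y
&\lesssim\iint\frac{W_r(\theta)^2}{N_U(r)}\dd\theta\dd r
\lesssim\int_{S'}\frac{\dd z}{|q(z)|\,N_U(D(z))}\\
&\leq\int_{G>K^{-d}|\Omega|}\frac1{G(\nu)}\int_{r\in I,\ |q|>K^{-d}}\frac{\dd r}{|r+\ip P\n|}\dd\nu .
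\end{align*}
The inner integral is $\mathcal O(\ln K)$. The integral of $1/G$ is at most $1+d\ln K$, because $|\{G\leq u\}|\leq u$. This proves the claim.

\emph{Step 3: regular curves.} Put $q_i=\ip z{\nabla D_i}$. At $\vartheta=0$ and $z=z^\circ$ we have $q_1=q_2>0$. If $V$ and $S$ are small, each $D_i$ thus increases along the rays near $S$ at a rate bounded below. This gives $N_U(r)\gtrsim1$ for $r\in D(S)$. It also shows that $D_i=r$ has a smooth local solution $s_i(\xi,v,r)$, with derivatives bounded uniformly in $\vartheta$.

The level $D=r$ is reached at $s=\max(s_1,s_2)$. At $\vartheta=0$ and $\xi=0$, we have $s_1=(\sqrt2r-1)/(1+v)$ and $s_2=(\sqrt2r-1)/(1-v)$. By continuity, $s_2-s_1$ is strictly increasing in $v$ throughout the range considered.

Take $S'=S$. For fixed $\xi$ and $r$, the compactly supported function $v\mapsto W_r(\xi,v)$ consists of at most two smooth pieces, with bounded first and second derivatives. They meet on the crease. There, \eqref{eq:crease} gives
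\[
2r(q_1-q_2)=\ip z{\nabla(D_1^2-D_2^2)}=A_\vartheta(z)\big(z_d-s_w(\bar z)+b\big)=A_\vartheta(z)\,b.
\]
The jump of $W_r$ is therefore $\mathcal O(|b|)$. Two integrations by parts give $|\widehat W_r(\xi,k)|\lesssim|b|/|k|+1/k^2$. By \eqref{eq:radon},
\[
\int_\Y\|h_y\|_\f^2\dd y\lesssim b^2K^{-d-1}+K^{-d-3},
\]
and Lemma \ref{lem:valley}(a) finishes the proof.
\end{proof}

\begin{lem}\label{lem:gain}
Let $\Theta_y(\f)=\int\Delta(\f,z)h_y(z)\dd z$. For all $\f\in\F$ and $y\in\Y$,
\[
|\Theta_y(\f)|\lesssim K^{-2},\qquad\frac1{|\Y|}\int_\Y|\Theta_y(\f)|\dd y\lesssim\frac{K^{-3}}\varrho,\qquad-\Theta_y(\f_y)\gtrsim K^{-2}.
\]
\end{lem}
\begin{proof}
For fixed $\bar z$, the function $z_d^2-\Delta(\f,z)$ is a maximum of affine functions of $z_d$, whose slopes differ by at most $2L'$. Its second derivative is a positive measure $\lambda_{\bar z}$ of mass at most $2L'$. Integrating by parts twice and using $\int\Psi=0$,
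\[
\Theta_y(\f)=-K^{-2}\int a_0(\bar z)z_1^2\int\Psi\Big(K\,\frac{z_d-\ip{\bar z}y}{z_1}\Big)\lambda_{\bar z}(\mathrm dz_d)\dd\bar z.
\]
The first bound follows. Integration in $y_1$ gains a factor $1/K$, which gives the second. For $\f=\f_y$, \eqref{eq:crease} shows that in $S$ the measure $\lambda_{\bar z}$ is a bounded density plus an atom of mass $A_\vartheta\geq1$ at $z_d=\ip{\bar z}y$. The density contributes $\mathcal O(K^{-3})$, and $\Psi(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m=T^\beta$. Suppose that $K$ is a fixed positive power of $T$, that $\varepsilon\geq1/T$, and that
\begin{equation}\label{eq:conditions}
\varepsilon K^2\leq1,\qquad m\varepsilon^2K^3\leq1,\qquad T\varepsilon^2\leq K^{d-1},\qquad T\varepsilon^3\leq K^{d-4}.
\end{equation}
We show that the regret is at least $T^{1-o(1)}\varepsilon$.

Take $\varrho=T^{-\zeta}$ with $\zeta$ so small that $K\varrho\to\infty$, and take $n$ with $(2n-d)\zeta\geq2$. Set $\gamma=\varrho^d\varepsilon K^2$, which tends to zero. For large $T$, $\mu_y=\mu+\gamma h_y\dd z$ is a probability measure whose density with respect to $\mu$ lies in $[1/2,3/2]$.

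We use $-\ln(1+u)\leq-u+u^2$ for $|u|\leq1/2$. It shows that the Kullback--Leibler divergence from $\mu$ to $\mu_y$ is $\mathcal O(\gamma^2/K)$. The divergence between the corresponding laws of the residual of $\f$ is $\mathcal O(\gamma^2\|h_y\|_\f^2)$.

Fix a learner. Let $\mathbb P$ and $\mathbb P_y$ be the laws of its history on independent data from $\mu$ and $\mu_y$. If $\E\sum_t\Ex(\hat\f_t)>T\varepsilon$, we are done. Otherwise the chain rule, Lemma \ref{lem:info} and \eqref{eq:conditions} give
\[
\frac1{|\Y|}\int_\Y\mathrm{KL}(\mathbb P\|\mathbb P_y)\dd y
\lesssim\gamma^2\Big(\frac mK+\varrho^{1-d}\,\frac{T}{K^{d+3}}+\varrho^{1-d}\,\frac{T\varepsilon(\ln K)^2}{K^d}\Big)
\lesssim\varrho^{d+1}(\ln K)^2.
\]
This tends to zero. By Pinsker's inequality, so does the average total variation distance between $\mathbb P$ and $\mathbb P_y$. The first two bounds of Lemma \ref{lem:gain} then show that $\E_y\sum_t|\Theta_y(\hat\f_t)|$ has average $o(TK^{-2})$ over $\Y$.

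Since $\Ex\geq0$, the expected regret against $\f_y$ under $\mu_y$ is at least
\[
\gamma\,\E_y\sum_t\Theta_y(\hat\f_t)-\gamma T\Theta_y(\f_y)-T\Ex(\f_y).
\]
Here $\gamma K^{-2}=\varrho^d\varepsilon$, while $\Ex(\f_y)\lesssim\varrho^{2n}=o(\varrho^d\varepsilon)$. The average over $\Y$ is therefore $\gtrsim T^{1-d\zeta}\varepsilon$.

To return to the original scale, use $L'=L/\lambda$ with $\lambda=\min\{1/(2R_0),L/(2L_0)\}$, and contract space by $\lambda$. Regrets are multiplied by the constant $\lambda^2$. As $\zeta$ is arbitrary, the claim follows.

It remains to satisfy \eqref{eq:conditions}.
\begin{itemize}
\item If $d\geq4$ and $\beta\leq1/(d+2)$, take $K=T^{1/(d+2)}$ and $\varepsilon=K^{-2}$.
\item If $d\geq4$ and $1/(d+2)\leq\beta\leq3/(d+5)$, take
\begin{equation}\label{eq:tuning}
\varepsilon=(T^3m^{d-4})^{-1/(2d+1)},\qquad K=(m\varepsilon^2)^{-1/3}.
\end{equation}
The second and fourth conditions are equalities. The first is equivalent to $\beta\geq1/(d+2)$, and the third to $\beta\leq3/(d+5)$.
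\item If $d\geq2$ and $\beta\geq3/(d+5)$, take $K=(T/m)^{1/(d+2)}$ and $\varepsilon=(K^{d-1}/T)^{1/2}$. The second and third conditions are equalities, and the others follow from $\varepsilon K^3\leq1$.
\end{itemize}
In each case $T\varepsilon=T^{a(d,\beta)}$. For $d\leq3$ and smaller $\beta$, use monotonicity in the budget.
\end{proof}

\subsection{The upper bounds}

The variance of our estimates is large when $x$ is near a crease of $\f$. We measure this by
\[
\Phi_\f(x)=1+\sum_{j=1}^J4^je_{\f,j}(x).
\]
At such points a random shift of the curve lowers the expected loss. The next lemma shows that this gain pays for the variance.

\begin{lem}\label{lem:shift}
Suppose that in each round $\|\tilde q-q\|_1\leq2\varepsilon$ and that, conditionally on the past,
\[
|\E\hat\ell(\f)-\ell_\f(x)|\lesssim\varepsilon,\qquad|\hat\ell(\f)|\leq V/\varepsilon,\qquad\E\ip q{\hat\ell^2}\leq V\ip{\tilde q}{\Phi(x)}
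\]
for all $\f\in\N$ and $x\in B(0,1)$. Then Algorithm \ref{alg} with $\eta=\varepsilon/(8V)$ has regret $\lesssim(T\varepsilon+V/\varepsilon)\ln T$.
\end{lem}
\begin{proof}
For $j<J$ we have $\E\Delta(\f+2^{-j}Z,x)\leq\ell_\f(x)+4^{-j}-e_{\f,j+1}(x)$. Scale $j$ is played with probability between $\frac9{16}4^j\varepsilon$ and $4^j\varepsilon$. All losses are bounded. Hence, conditionally on the past,
\[
\E Y\leq\ip q{\ell(x)}+\mathcal O(J\varepsilon)-\frac\varepsilon8\ip{\tilde q}{\Phi(x)}.
\]
Since $\eta|\hat\ell_t|\leq1$, the usual potential argument with $\e^{-u}\leq1-u+u^2$ gives
\[
\sum_t\ip{q_t}{\hat\ell_t}-\sum_t\hat\ell_t(\f)\leq\frac{\ln|\N|}\eta+\eta\sum_t\ip{q_t}{\hat\ell_t^2}.
\]
Take expectations and combine the two displays. The terms in $\Phi$ cancel, and $\ell_\f\leq\Delta(\f,\cdot)+\varepsilon$ concludes the proof.
\end{proof}

\begin{lem}\label{lem:tomo}
Let $\f\in\N$, $0\leq j\leq J$ and $x\in B(0,1)$. With integrals over $c\in B(0,3)$:
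\begin{enumerate}
\item[(i)] $\big|\int g_{\f,j}(c,\|x-c\|^2)\dd c-F_{\f,j}(x)\big|\lesssim T^{-3}$;
\item[(ii)] $|g_{\f,j}(c,s)|\lessapprox2^{j(d-2)}$ for all $c\in B(0,3)$ and $s\in\R$;
\item[(iii)] $\int\sup_sg_{\f,j}(c,s)^2\dd c\lessapprox2^{j(d-3)}$;
\item[(iv)] $\int g_{\f,j}(c,\|x-c\|^2)^2\dd c\lessapprox2^{j(d-4)}\Phi_\f(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $F=F_{\f,j}$, $\Lambda=2^jM$ and $G=G_\Lambda[F]$. Since $u_\f$ is Lipschitz, $|\partial^\alpha F|\lesssim2^{j(|\alpha|-1)}$ for each multi-index $\alpha$. We first show that
\begin{equation}\label{eq:energy}
\int F^2\lesssim8^{-j},\qquad\int\frac{F(y)^2}{\|y-x\|^2+4^{-j}}\dd y\lesssim8^{-j}\Phi_\f(x).
\end{equation}
This is clear for $j=0$. The density of $2Z$ minus that of $Z$ is the Laplacian of a smooth radial function $\psi$ vanishing outside $B(0,2)$. By the divergence theorem, the radial derivative of $\psi$ at radius $s$ has the sign of $\mathbb P(\|2Z\|\leq s)-\mathbb P(\|Z\|\leq s)$. So $\psi>0$ in the interior of $B(0,2)$.

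Let $\nu$ be the Laplacian of the convex function $u_\f$, a positive measure. Then $e_{\f,j}(x)=2^{j(d-2)}\int\psi(2^j(x-y))\,\nu(\mathrm dy)$. For $-2\leq i\leq j$ this gives
\[
\int_{B(x,2^{-i})}e_{\f,j}\lesssim4^{-j}\nu\big(B(x,3\cdot2^{-i})\big)\lesssim4^{-j}2^{i(2-d)}e_{\f,i-1}(x)\lesssim4^{-j}e_{\f,i-1}(x).
\]
Now use $F^2\lesssim2^{-j}e_{\f,j}$. The case $i=-2$ gives the first bound in \eqref{eq:energy}. Summing over $i$ with weights $4^i$ gives the second.

(i) Substituting $y=x+\tau\xi/\Lambda$, we find
\begin{equation}\label{eq:fourier}
G(c,\|x-c\|^2)=\pi^{-d}\int\e^{2i\ip\xi{c-x}}H(\xi)\dd\xi,
\end{equation}
where $H(\xi)=\int\varphi(\tau)F(x+\tau\xi/\Lambda)\e^{-i\tau\|\xi\|^2/\Lambda}\dd\tau$ is smooth and compactly supported. By Fourier inversion, the integral of \eqref{eq:fourier} over $c\in\R^d$ is $H(0)=F(x)$. For $\|c\|\geq3$, the phase in the definition of $G$ has $y$-gradient of order $\Lambda\|c\|$ on $B(0,2)$. Thus $N$ integrations by parts give $|G|\lesssim\Lambda^d(M\|c\|)^{-N}$. A large fixed $N$ proves (i).

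(ii) We have $G(c,s)=\Lambda^d\int F(y)\,\kappa(\Lambda(s-\|y-c\|^2))\dd y$ for a fixed Schwartz function $\kappa$. The image of Lebesgue measure on $B(0,2)$ under $y\mapsto\|y-c\|^2$ has bounded density. So $|G|\lesssim\Lambda^{d-1}\|F\|_\infty$.

(iii) For fixed $\tau$, the modulus of the inner integral in $G$ does not depend on $s$. It is the modulus of the Fourier transform of $F(y)\e^{-i\Lambda\|y\|^2/\tau}$ at $-2\Lambda c/\tau$. Jensen's inequality and Plancherel's identity give
\begin{equation}\label{eq:crude}
\int\sup_s|G(c,s)|^2\dd c\lesssim\Lambda^d\int F^2,
\end{equation}
and \eqref{eq:energy} applies.

(iv) Split $F$ into its parts inside and outside $B(x,2^{-j})$. Both \eqref{eq:fourier} and \eqref{eq:crude} hold for each part. By \eqref{eq:crude} and \eqref{eq:energy}, the inner part contributes $\lesssim\Lambda^d4^{-j}8^{-j}\Phi_\f(x)$, which is small enough.

Now let $F$ denote the outer part. For a unit vector $\theta$ and $\rho>0$,
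\[
H(\Lambda\rho\theta)=\rho^{-1}\int_0^\infty\varphi(s/\rho)F(x+s\theta)\e^{-i\Lambda\rho s}\dd s.
\]
Fourier inversion in $\ln\tau$ gives $\varphi(\tau)=\tau^{(d-3)/2}\int\tilde\varphi(v)\tau^{iv}\dd v$ with $\tilde\varphi$ integrable. Insert this formula, then apply Minkowski's inequality in $v$ and Plancherel's identity in $\rho$. We obtain
\[
\int_0^\infty|H(\Lambda\rho\theta)|^2\rho^{d-1}\dd\rho\lesssim\frac1\Lambda\int_0^\infty F(x+s\theta)^2s^{d-3}\dd s.
\]
Integrating over $\theta$ and applying Plancherel's identity to \eqref{eq:fourier},
\[
\int|G(c,\|x-c\|^2)|^2\dd c\lesssim\Lambda^{d-1}\int\frac{F(y)^2}{\|y-x\|^2}\dd y\lesssim\Lambda^{d-1}8^{-j}\Phi_\f(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
By Lemma \ref{lem:tomo}, the estimate \eqref{eq:esthigh} has bias $\mathcal O(JT^{-3})$. Its first term is $\lessapprox K^{d-2}/\varepsilon$ in absolute value and has second moment $\lessapprox K^{d-4}\Phi_\f/\varepsilon$.

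The sum $\sum_{j>k}e_{\f,j}(x)$ is $\mathcal O(1/K)$ and is at most $K^{-2}\Phi_\f(x)$. So the second term is $\mathcal O(T/(mK))$ and has second moment $\lesssim T\Phi_\f/(mK^3)$. Since $K^2\leq1/\varepsilon$, Lemma \ref{lem:shift} applies with $V\lessapprox K^{d-4}/\varepsilon+T/(mK^3)$. The regret is
\[
\lessapprox T\varepsilon+\frac{K^{d-4}}{\varepsilon^2}+\frac T{mK^3\varepsilon},
\]
where the last term is absent if $k=J$.

For $m=0$, take $k=J$ and $\varepsilon\asymp T^{-2/(d+2)}$. For $m=T^\beta$, use the values \eqref{eq:tuning}, rounding $K$ and $\varepsilon^{-1/2}$ down to powers of two. The three terms are then of the same order. The requirement $1\leq K\leq\varepsilon^{-1/2}$ holds because $1/(d+2)\leq\beta\leq2/3$. Finally, $\zeta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Here $K\asymp\varepsilon^{-1/4}$. We check that \eqref{eq:estlow} satisfies the assumptions of Lemma \ref{lem:shift} with $V\lessapprox K^d$. The projection kernel satisfies
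\[
\sum_\f\tilde q(\f)\Pi(\f,\f)=n,\qquad|\Pi(\f,\f')|\leq n/\varepsilon,\qquad|\Pi v(\f)|\leq\Pi(\f,\f)^{1/2}\|v\|_{L^2(\tilde q)},
\]
where the middle bound follows from $\tilde q\geq\varepsilon q^\circ$. Since $d\leq3$, Lemma \ref{lem:tomo}(iii) shows that the normalizing constant of $r$ is $\lessapprox1$. Hence $1/r\lessapprox1$ and $\|\sum_{j>k}\hat F_j\|_{L^2(\tilde q)}\lessapprox1/\varepsilon$.

\emph{Bias.} In the first case of \eqref{eq:estlow}, the first term has mean $(\Pi\ell(x))(\f)$. By Lemma \ref{lem:tomo}(i) and the choice of $\mathcal V$, the second has mean $((\mathrm{Id}-\Pi)\ell(x))(\f)+\mathcal O(\varepsilon^{-1/2}JT^{-3})$. The bias is thus $\mathcal O(\varepsilon)$. The same holds in the second case, by Lemma \ref{lem:tomo}(i).

\emph{Size.} The first term is $\mathcal O(n/\varepsilon)$. By Lemma \ref{lem:tomo}(ii), the sums of the $\hat F_j$ are $\lessapprox2^{J(d-2)}/\varepsilon\asymp K^{2d-4}/\varepsilon$. Their projection is used only where $\Pi(\f,\f)\leq1/\varepsilon$, and there it is $\lessapprox K^2/\varepsilon$. All three are $\lessapprox K^d/\varepsilon$.

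\emph{Second moment.} Since $q\leq2\tilde q$, we may average over $\tilde q$. The first term contributes $\mathcal O(n)$. As $\mathrm{Id}-\Pi$ is a contraction, Lemma \ref{lem:tomo}(iv) shows that the second contributes
\[
\lessapprox\varepsilon^{-1}K^{d-4}\ip{\tilde q}\Phi\asymp K^d\ip{\tilde q}\Phi.
\]
The curves in the second case have $\tilde q$-mass at most $n\varepsilon$. By Lemma \ref{lem:tomo}(iii), the estimate for each of them has second moment $\lessapprox1/\varepsilon$. They contribute $\lessapprox n$.

Lemma \ref{lem:shift} now gives regret $\lessapprox T\varepsilon+\varepsilon^{-1-d/4}$. Take $\varepsilon\asymp T^{-4/(d+8)}$, with $\zeta$ arbitrarily small.
\end{proof}

\end{document}
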